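# CERTIFYING PAIRWISE READOUTS AT EVERY RESIDUAL RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A threshold decision on a graph score is certified only if it holds for every value that the missing node representations may take. We consider nonnegative weighted sums of inner products of vectors in $[0,1]^n$ whose residuals from a rank-two subspace are at most $\varepsilon$ in each coordinate. Recent work encloses the maximum score in an interval of width $2nW\varepsilon^2$, where $W$ is the total weight between unknown vectors. It requires $\varepsilon$ to lie below a geometric bound that can be exponentially small. We obtain the same width in polynomial time at every radius. The earlier route, exact optimization of the projected problem, is unavailable: we show that it is NP-hard at every fixed positive radius for a suitable subspace. We use instead a supermodular majorant of the planar inner product, whose excess is absorbed by the nonnegativity of the original vectors. The method gives width $2W\rho^2$ for any nonnegative polytope that contains the origin and has Euclidean residual at most $\rho$. Given the Unique Games theorem, the constant 2 is optimal for these domains, and no constant below $4/3$ is attainable for the full coordinatewise model, unless $\mathrm P=\mathrm{NP}$.

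## 1 INTRODUCTION

Suppose that a graph score adds up weighted inner products of node representations, and that some representations are unknown. An upper bound on the score over all completions can prove that a threshold is respected. A single completion can prove that it is not. The distance between the two determines which threshold queries can be answered.

Anonymous (2027) introduced a rank-two uncertainty model for this task. Their main theorem solves the projected problem by minimum cut and lifts its solution, giving an interval of width $2nW\varepsilon^2$. It holds for residual radii $\varepsilon\le\varepsilon_B(S)$, where $S$ is the shared subspace.

This restriction is severe. Unless the two extreme nonnegative rays of $S$ are orthogonal, $\varepsilon_B(S)\le1/16$. For $S=\operatorname{span}\{(1,0,\eta),(0,1,\eta)\}$ with $0<\eta\le1/2$, it equals $\eta^2/(16(1+\eta^2))$. Thus no positive radius is covered for all subspaces, even when $n=3$. The same work excludes an FPTAS, but does not determine whether a much narrower interval can be computed.

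We address both questions. Beyond the small-radius regime, the relevant projected points can span an obtuse angle, and the cut formulation acquires coefficients of the wrong sign. We repair these coefficients by raising some projected inner products, never above $n\varepsilon^2$. Original inner products are nonnegative, so the repair adds nothing to the worst-case lifting loss.

**Contributions.**

- **A certificate at every radius.** One minimum cut gives a feasible witness and an interval of width at most $2nW\varepsilon^2$ for every rational $\varepsilon\ge0$. The construction extends to general nonnegative polytopes (Theorem 1, Section 3).
- **Lower bounds for all efficient certificates.** The constant 2 is optimal for general polytopes. For the full coordinatewise model it is optimal within a factor $3/2$, even at small radii (Theorem 2, Section 4).
- **Hardness of exact projection.** At every fixed positive radius, some fixed subspace makes the projected maximum NP-hard to compute (Theorem 3).

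**Application to disclosure.** The new upper bound is monotone in the set of unknown vectors. Certified disclosure therefore also extends to every radius (Section 5).

## 2 MODEL AND MAIN RESULTS

Let $S\subset\mathbb R^n$ be a rational two-dimensional subspace with orthogonal projector $P$. As in Anonymous (2027), the cone $C=S\cap\mathbb R^n_+$ is assumed to span $S$. A *domain* is a rational polytope $K$, given by inequalities and accompanied by a rational number $\rho^2$, such that

$$0\in K\subset\mathbb R^n_+,\qquad \|(I-P)b\|_2^2\le\rho^2\quad(b\in K).\tag{1}$$

The principal example, with $\rho^2=n\varepsilon^2$, is the *tube*

$$K_\varepsilon=\{b\in[0,1]^n:\|(I-P)b\|_\infty\le\varepsilon\}.$$

The columns of $B=(b_1,\dots,b_g)$ range independently over $K$. The score has rational weights $w_{ij}\ge0$ and rational *native fields* $h_i\in C$:

$$J(B)=\sum_{i<j}w_{ij}\langle b_i,b_j\rangle+\sum_i\langle h_i,b_i\rangle .$$

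Put

$$Q=PK,\qquad U=\max_{K^g}J,\qquad V=\max_{Q^g}J,\qquad W=\sum_{i<j}w_{ij}.$$

For the tube we write $Q_\varepsilon,U_\varepsilon,V_\varepsilon$. A *certificate of width* $\delta$ consists of a rational $B\in K^g$ and a rational $\overline U$ with

$$J(B)\le U\le\overline U\le J(B)+\delta .$$

Table 1: Earlier and new guarantees. The constants $4/3$ and $2$ in the lower bounds use the Unique Games theorem.

| Question | Anonymous (2027) | This paper |
|---|---|---|
| Tube, width $2nW\varepsilon^2$ | $\varepsilon\le\varepsilon_B(S)$ | Every $\varepsilon\ge0$ |
| Tube, lower bound | No FPTAS | Width $cnW\varepsilon^2$ is hard for $c<4/3$ |
| General domain | Not treated | Width $2W\rho^2$; every $c<2$ is hard |
| Exact $V_\varepsilon$ | Polynomial for $\varepsilon\le\varepsilon_B(S)$ | NP-hard without this restriction |

**Theorem 1 (Certificate at every radius).** *For every domain (1), a certificate of width $2W\rho^2$ is computable in time polynomial in the input length and the number of vertices of $Q$. For the tube and every rational $\varepsilon\ge0$, one can compute in polynomial time $B^{\rm lift}\in K_\varepsilon^g$ and $\overline U$ with*

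$$J(B^{\rm lift})\le U_\varepsilon\le\overline U\le J(B^{\rm lift})+2nW\varepsilon^2 .$$

*When $\varepsilon\le\varepsilon_B(S)$, the same algorithm computes $V_\varepsilon$ exactly, and $\overline U=V_\varepsilon+nW\varepsilon^2$.*

The last sentence recovers the earlier theorem as a special case.

Let $\alpha(G)$ be the independence number of an $N$-vertex graph $G$. Call $\gamma$ a *hard gap* if, for some constant $\beta$, it is NP-hard to distinguish $\alpha(G)\ge(\beta+\gamma)N$ from $\alpha(G)\le\beta N$. Every $\gamma<1-1/\sqrt2$ is a hard gap by the 2-to-2 games theorem (Khot et al., 2017; 2023; Dinur et al., 2018). Every $\gamma<1/2$ is a hard gap under the Unique Games Conjecture (Khot & Regev, 2008), a proof of which appears in a recent preprint (OpenAI, 2026).

**Theorem 2 (Width lower bounds).** *Let $\gamma$ be a hard gap, and let $\varepsilon$ be part of the input.*

*(a) For every fixed $c<4\gamma$, it is NP-hard to enclose $U$ in an interval of length $cW\rho^2$. This holds for a fixed $S\subset\mathbb R^4$ and five-vertex domains $K\subset K_\varepsilon$ with $\rho^2=n\varepsilon^2$.*

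*(b) For every fixed $c<8\gamma/3$, there is a fixed $S$ for which it is NP-hard to enclose $U_\varepsilon$ in an interval of length $cnW\varepsilon^2$, even when $\varepsilon\le\varepsilon_B(S)$.*

Letting $\gamma\to1/2$ gives the constants $2$ and $4/3$. The 2-to-2 theorem alone gives $1.17$ and $0.78$, which already shows that the order of the width is optimal.

**Theorem 3 (Projected hardness).** *For every rational $\varepsilon>0$, there is a fixed rational $S$ for which computing $V_\varepsilon$ is NP-hard.*

Exact projection therefore needs a restriction on the geometry, while certification does not.

## 3 A CUT ORACLE AT EVERY RADIUS

We first confine a projected optimum to a boundary path with long endpoints. The endpoint lengths then control a supermodular correction of the inner product. Finally we optimize the corrected score and lift.

### 3.1 A chain with long endpoints

If $\dim Q\le1$, assigning the longest point of $Q$ to every column attains $V$. We take that point as the whole chain, and Lemmas 4 and 5 below are immediate. Assume from now on that $\dim Q=2$.

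Write $\angle s$ for the polar angle in $S$ and $\omega_\theta$ for the unit vector of angle $\theta$. Let $u,v$ generate $C$, with $\angle u<\angle v$. The dual cone $C^*\subset S$ is the sector

$$\Theta=[\angle v-\pi/2,\ \angle u+\pi/2],$$

whose opening is less than $\pi$. It contains $C$. It also contains $Q$, since $\langle Pb,h\rangle=\langle b,h\rangle\ge0$ for $h\in C$. A counterclockwise edge of $Q$ with increment $d$ and outer normal angle $\theta$ satisfies

$$\langle t,d\rangle=\|t\|\|d\|\sin(\angle t-\theta).\tag{2}$$

As $\theta$ increases through the interior of $\Theta$, the maximizers of $\langle\omega_\theta,\cdot\rangle$ on $Q$ trace a counterclockwise boundary path $\Gamma^*$. Every $t\in C^*$ is maximized at a vertex of this path. The origin is a vertex of $Q$ whose normal cone contains $-C$, so it can occur only at the ends of $\Gamma^*$. Polar angles therefore increase along the nonzero vertices of the path.

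Let $\Gamma_L$ be the initial subpath formed by the edges of normal angle at most $\angle u$. Let $\Gamma_R$ be the final subpath formed by the edges of normal angle at least $\angle v$. Either may be a single vertex. Choose a longest vertex $x$ of $\Gamma_L$ and a longest vertex $y$ of $\Gamma_R$. Both are nonzero, because each subpath contains a maximizer of a direction interior to $C$. The *chain* $\Gamma$ is the subpath from $x$ to $y$.

**Lemma 4 (Restriction to the chain).** *The value $V$ is attained with every column at a vertex of $\Gamma$. Every $t\in\operatorname{cone}(C\cup\Gamma)$ is maximized over $Q$ at a vertex of $\Gamma$.*

*Proof.* Each conditional field $h_i+\sum_{j\ne i}w_{ij}s_j$ lies in $C^*$. Replacing columns one at a time gives an optimum on the vertices of $\Gamma^*$.

Suppose that an edge of $\Gamma^*$ enters $x$, with increment $d$ and normal angle $\theta$. Then $\theta\le\angle u$. Also $\|x-d\|\le\|x\|$ gives $\langle x,d\rangle>0$, so $\theta<\angle x$ by (2). If $s$ precedes $x$, then $x-s$ is a sum of increments with normal angles at most $\theta$. Hence (2) gives

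$$\langle t,x-s\rangle\ge0\quad\text{if $t\in C$, or if $t\in\Gamma^*$ lies at or after $x$}.\tag{3}$$

Move all columns that precede $x$ to $x$ simultaneously. By (3), their field terms and their interactions with unmoved columns do not decrease. An interaction between two moved columns becomes $\|x\|^2$, which is no smaller by the choice of $x$. The mirror argument then moves all columns after $y$ to $y$. The second assertion follows from (3) and its mirror. ∎

### 3.2 A supermodular majorant

List the chain as $s^0=x,\dots,s^m=y$. Let $d^k=s^k-s^{k-1}$ have normal angle $\theta_k$, so that $\theta_1\le\dots\le\theta_m$. A function $H$ on pairs of labels is *supermodular* if

$$\Delta H(k,l):=H(k,l)-H(k-1,l)-H(k,l-1)+H(k-1,l-1)\ge0\qquad(1\le k,l\le m).$$

The kernel $H_0(k,l)=\langle s^k,s^l\rangle$ has $\Delta H_0(k,l)=\langle d^k,d^l\rangle$. Put $\kappa=\max\{0,-\langle x,y\rangle\}$.

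**Lemma 5 (Majorant).** *After inserting at most two rational points in $\Gamma$, one can compute in polynomial time a symmetric rational supermodular $H$ with*

$$H_0\le H\le\max\{H_0,\kappa\}.\tag{4}$$

If $m=0$ or $\theta_m-\theta_1\le\pi/2$, take $H=H_0$. Call the remaining case *obtuse*. There $\theta_m<\angle u+\pi/2$ gives $\theta_1<\angle u$, so the first edge belongs to $\Gamma_L$. Thus $\|s^1\|\le\|x\|$, whence $\langle x,d^1\rangle<0$ and $\angle x<\theta_1$. Likewise $\theta_m<\angle y$. After a rotation,

$$\angle x=0,\qquad\angle y=\pi/2+\varphi,\qquad0<\varphi<\pi/2,\qquad\kappa=\|x\|\|y\|\sin\varphi .$$

Since $x,y\in C^*$, we have $\varphi\le\angle u$ and $\angle v\le\pi/2$. Every direction of angle in $[0,\varphi]$ is therefore maximized on $\Gamma_L$, where norms are at most $\|x\|$. This fact and its mirror give, for $s\in\Gamma$,

$$\begin{aligned}\|s\|\le\|x\|&\quad\text{if $\angle s\le\varphi$, or if $s$ lies on an edge with $\theta_k\le\varphi$},\\ \|s\|\le\|y\|&\quad\text{if $\angle s\ge\pi/2$, or if $s$ lies on an edge with $\theta_k\ge\pi/2$}.\end{aligned}\tag{5}$$

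They also show that $x$ maximizes $\langle x,\cdot\rangle$ over $Q$, and that $y$ maximizes $\langle y,\cdot\rangle$.

Insert in $\Gamma$ the rational points $a$ and $c$ defined by $\langle a,y\rangle=0$ and $\langle c,x\rangle=0$. Their angles are $\varphi$ and $\pi/2$. After relabeling, $a=s^p$ and $c=s^q$ with $0<p<q<m$. Let

$$\mathcal A=\{r>p:\theta_r<\varphi\},\qquad\mathcal B=\{r\le q:\theta_r>\pi/2\}.$$

With a subscript $+$ denoting the positive part, define

$$\begin{aligned}Z_0(k,l)&=\mathbf 1\{k\le p,\ l\ge q\}\,\langle a-s^k,\ s^l-c\rangle,\\ Z_1(k,l)&=\sum_{r\in\mathcal A,\ r>k}\langle d^r,\ s^l-y\rangle_+,\\ Z_2(k,l)&=\sum_{r\in\mathcal B,\ r\le l}\langle d^r,\ x-s^k\rangle_+ .\end{aligned}$$

Writing $Z=Z_0+Z_1+Z_2$, the majorant is

$$H(k,l)=H_0(k,l)+Z(k,l)+Z(l,k).\tag{6}$$

The term $Z_0$ cancels all interactions between increments before $a$ and increments after $c$. The terms $Z_1$ and $Z_2$ remove the negative interactions outside that block. Appendix A verifies supermodularity and (4).

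### 3.3 Certificate construction

**Algorithm 1** Maximum certificate at an arbitrary radius

1. List the vertices of $Q$. Construct the chain $\Gamma$ and the kernel $H$.
2. By one minimum cut, compute labels $k_1,\dots,k_g$ attaining
$$\Phi=\max_{k_1,\dots,k_g}\ \sum_{i<j}w_{ij}H(k_i,k_j)+\sum_i\langle h_i,s^{k_i}\rangle .$$
3. For each label $k$, find $b^k\in K$ with $Pb^k=s^k$ by linear programming.
4. Return $B^{\rm lift}=(b^{k_1},\dots,b^{k_g})$ and $\overline U=\Phi+W\rho^2$.

*Proof of Theorem 1.* Orthogonality and (1) give

$$|\langle b,b'\rangle-\langle Pb,Pb'\rangle|\le\rho^2\qquad(b,b'\in K),\tag{7}$$

and projection does not change the field terms. Hence $U\le V+W\rho^2$. Lemma 4 and $H\ge H_0$ give $V\le\Phi$, so $U\le\overline U$.

The lifts of $x$ and $y$ are nonnegative vectors, so (7) gives $\kappa\le\rho^2$. For any two labels, nonnegativity, (7) and (4) now give

$$\langle b^k,b^l\rangle\ge\max\{H_0(k,l)-\rho^2,\,0\}=\max\{H_0(k,l),\rho^2\}-\rho^2\ge H(k,l)-\rho^2 .$$

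Summing yields $J(B^{\rm lift})\ge\Phi-W\rho^2=\overline U-2W\rho^2$.

For Step 2, introduce indicators $\chi_i^k=\mathbf 1\{k_i\ge k\}$. Then $H(k_i,k_j)$ is an affine function of the indicators plus $\sum_{k,l}\Delta H(k,l)\chi_i^k\chi_j^l$. All pair coefficients are nonnegative. Maximizing such a function subject to $\chi_i^k\ge\chi_i^{k+1}$ is a minimum-cut problem on $gm+2$ nodes (Kolmogorov & Zabih, 2004; Darbon, 2009).

The vertices of $Q$ can be listed by linear programming over $K$. Maximizing the outer normal of a tentative edge either confirms that edge or, with lexicographic tie-breaking, reveals a new vertex. All remaining steps use rational arithmetic on numbers of polynomial length. For every rational $\varepsilon>0$, the polygon $Q_\varepsilon$ has $O(n^3)$ vertices (Anonymous, 2027, Lemma 4), and $Q_0$ has at most $2n$. The running time is therefore polynomial for the tube.

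Finally, let $\varepsilon\le\varepsilon_B(S)$. There is then a nonobtuse cone that contains every maximizer over $Q_\varepsilon$ of every nonzero $t\in C^*$ (Anonymous, 2027, Section 3.2). In the obtuse case, $x$ and $y$ would be such maximizers with $\langle x,y\rangle<0$. That case cannot occur, so $H=H_0$ and $\Phi=V_\varepsilon$. ∎

## 4 THE APPROXIMATION BOUNDARY

Projected interactions can enforce implications between binary choices at negligible total weight. Residual interactions can then encode an independent set while carrying almost all of $W$.

### 4.1 Pinned columns and control bits

Throughout this section $n$ is fixed. Suppose that an edge of $Q$ has an outer normal $\nu$ in the relative interior of $C$. For any rational $t\in S$, the field $T\nu+t$ is native once $T$ is large. A value of $T$ with polynomial bit length forces the column to project into that edge in every optimal tuple of vertices of $K$.

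We may thus *pin* a column to the edge and add any linear term in its position along the edge. Neither operation changes $W$. We write $\equiv$ for equality up to constants and such linear terms, and always choose the fields to realize the displayed form.

A *gadget* consists of at most three pinned columns with total mutual weight $w_0$. Each is joined, with weight $\lambda$, to one of two *control columns*. The controls are pinned to a common edge with increment $d$ and have positions $X,Y\in[0,1]$.

In every pair containing a control column, replace the inner product by that of the projections. Let $F(X,Y)$ be the resulting maximum of the gadget's terms for given control positions, and put

$$\mu=F(0,1)+F(1,0)-F(0,0)-F(1,1).$$

These four values are computable by vertex enumeration.

**Lemma 6 (Independent-set encoding).** *Suppose $0<\mu\le\lambda\|d\|^2$. From an $N$-vertex graph $G$, one can compute in polynomial time an instance and a rational $U_*$ with*

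$$W\le w_0N+3\lambda N^2,\qquad|U-U_*-\mu\,\alpha(G)|\le3\lambda N^2\rho^2 .$$

*Proof.* Give each vertex $i$ a gadget with controls $X_i,Y_i$. For each ordered pair of adjacent vertices $(i,j)$, join $X_i$ to $Y_j$ with weight $\lambda$. Pairs containing a control have total weight at most $3\lambda N^2$. By (7), projecting them changes the maximum by at most $3\lambda N^2\rho^2$.

The resulting objective is affine in each control position, so the positions may be taken to be bits. On bits, $F(X,Y)\equiv\mu X(1-Y)$. After the gadget columns are optimized, the objective is therefore

$$\equiv\ \mu\sum_iX_i(1-Y_i)-\lambda\|d\|^2\sum_{(i,j)\text{ adjacent}}X_i(1-Y_j).$$

Let $A=\{i:X_i=1,\ Y_i=0\}$, and let $e(A)$ count the edges inside $A$. The displayed value is at most $\mu(|A|-e(A))\le\mu\,\alpha(G)$. Equality holds when $X$ indicates a maximum independent set and $Y=1-X$. ∎

Take $\lambda=N^{-2}$. An interval of length $cW\rho^2$ for $U$ then locates $\alpha(G)$ in an interval of length $(c(w_0N+3)+6)\rho^2/\mu$. Suppose that

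$$\mu\ge c_*\,w_0\rho^2\tag{8}$$

for a constant $c_*$. If $c<c_*\gamma$, that length is below $\gamma N$ for large $N$, and the gap problem is decided. Theorem 2 thus requires gadgets with $c_*$ arbitrarily close to $4$ in part (a), and to $8/3$ in part (b).

### 4.2 The constant two is optimal

*Proof of Theorem 2(a).* Let $S=\{(s_1,s_1,s_2,s_2)\}$, and write its points as $(s_1,s_2)$. Then $C$ is the positive quadrant, and the inner product is twice the usual planar one. Fix a small rational $\delta>0$, and put

$$q^0=(\tfrac12,\tfrac12),\quad q^1=q^0+\delta\varepsilon(-1,2),\quad q^2=q^1+\delta\varepsilon(-1,1),\quad q^3=q^2+\tfrac18(-2,1).$$

With $z=(1,-1,1,-1)\in S^\perp$, define

$$K=\operatorname{conv}\{0,\ q^0+\varepsilon z,\ q^1-\varepsilon z,\ q^2+\varepsilon z,\ q^3\}.$$

Take $\varepsilon=\delta\lambda/50$. Then $K\subset K_\varepsilon$, and (1) holds with $\rho^2=4\varepsilon^2$. The segments $q^0q^1$, $q^1q^2$, $q^2q^3$ are edges of $Q$, with normals $(2,1)$, $(1,1)$, $(1,2)$.

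Use the third edge for the controls. Pin two columns to the first two edges, with positions $r_1,r_2\in[0,1]$. Their residuals are $(1-2r_1)\varepsilon z$ and $(2r_2-1)\varepsilon z$. Join the two columns with unit weight, and attach them to $X$ and $Y$ respectively. For a bit $X$ we have $Xr\equiv-\frac12|r-X|$. The gadget terms are therefore

$$\equiv\ -(16-6\delta^2)\varepsilon^2r_1r_2-\tfrac12\lambda\delta\varepsilon\,|r_1-X|-\tfrac38\lambda\delta\varepsilon\,|r_2-Y| .$$

Both penalty coefficients exceed $16\varepsilon^2$, so the maximum is attained at $(r_1,r_2)=(X,Y)$. Hence

$$\mu=(16-6\delta^2)\varepsilon^2=(4-\tfrac32\delta^2)\rho^2\le\tfrac5{32}\lambda=\lambda\|d\|^2 .$$

Since $w_0=1$, (8) holds with $c_*=4-\frac32\delta^2$. ∎

In the full tube, residuals cannot be prescribed and must be forced by the cube and orthogonality constraints. Appendix B does this and proves part (b). Appendix C proves Theorem 3 with the same encoding.

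**Rank two cannot be relaxed.** For $S=\{(s_1,s_2,s_3,s_1+s_2+s_3)\}$, the set $K_0$ is a simplex. Its three nonzero vertices satisfy $\langle p_k,p_l\rangle=1+\mathbf 1\{k=l\}$, and the zero vertex is dominated. Large fields $Tp_k$ fix three terminals, so $U_0$ encodes three-terminal cut, which is NP-hard (Dahlhaus et al., 1994). In rank three, no width that vanishes at $\varepsilon=0$ is attainable unless $\mathrm P=\mathrm{NP}$.

## 5 APPLICATION: CERTIFIED DISCLOSURE

Fix reference columns $a_j\in K_0$ with total pairwise score $r_A$. For a set $E$ of unknown columns, let $M(E)$ be the largest total score over the tube, and let $c(E)$ be the contribution of pairs outside $E$. The largest deviation from the reference score is

$$f(E)=\max\{r_A-c(E),\ M(E)-r_A\}.$$

Let $\Phi(E)$ be the value in Algorithm 1 for the fields $h_i=\sum_{j\notin E}w_{ij}a_j$. Put $\delta_E=n\varepsilon^2\sum_{i<j\in E}w_{ij}$ and

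$$\bar f(E)=\max\{r_A-c(E),\ c(E)+\Phi(E)+\delta_E-r_A\}.$$

**Proposition 7 (Monotone deviation bound).** *For every rational $\varepsilon\ge0$, the function $\bar f$ is computable in polynomial time, is nondecreasing under inclusion, and satisfies $f(E)\le\bar f(E)\le f(E)+2\delta_E$.*

*Proof.* Computability and the inequalities follow from Theorem 1. The chain and $H$ do not depend on $E$. Take optimal labels for $E$, and let $j\notin E$. The terms of $c(E)+\Phi(E)$ that contain $a_j$ sum to $\langle t,a_j\rangle$ for some $t\in\operatorname{cone}(C\cup\Gamma)$. By Lemma 4, some chain vertex does at least as well as $a_j$. Replacing its inner products with the other labels by $H$ cannot lower the value. Thus $c+\Phi$ is nondecreasing, as are $-c$ and $\delta_E$. ∎

Consequently, for $\theta\ge0$, revealing a set of columns that meets every minimal $E$ with $\bar f(E)>\theta$ leaves deviation at most $\theta$. This is the disclosure guarantee of Anonymous (2027, Proposition 5), now without a radius condition.

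## 6 RELATED WORK

**Rank-two certification.** The model, the polynomial description of $Q_\varepsilon$, the scheme of projecting, cutting and lifting, and the disclosure application are due to Anonymous (2027). Their hardness proof also uses strong native fields to fix columns. They give an instance on which their own interval has width exactly $2nW\varepsilon^2$, whereas Theorem 2 constrains every polynomial-time algorithm.

**Ordered labels and Monge structure.** Cut formulations for ordered labels are classical (Ishikawa, 2003; Kolmogorov & Zabih, 2004; Darbon, 2009). Chains with pairwise nonobtuse increments generate Monge matrices (Hütter et al., 2020; Luo & Yang, 2026). Lemma 5 concerns chains on which this condition fails.

**Tractable surrogates.** Replacing an objective by a nearby tractable one is a standard device. Luo & Yang (2026) bound transport regret by the distance to the Monge cone, and Adriaens et al. (2024) majorize hypergraph cut penalties by submodular ones. Here a uniform bound on $H-H_0$ would enlarge the interval. The truncated bound (4) is what preserves the constant 2.

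## 7 CONCLUSION

A certificate of width $2nW\varepsilon^2$ is computable at every residual radius, including geometries where the projected maximum is NP-hard. The order of this width is optimal. Given the Unique Games theorem, the best constant is exactly 2 for general nonnegative domains and lies in $[4/3,2]$ for the full tube. Its exact value for the tube remains open.

## A VERIFICATION OF THE MAJORANT

We prove Lemma 5 in the obtuse case. Reflecting the plane and reversing the chain exchanges $(x,a,\mathcal A,Z_1)$ with $(y,c,\mathcal B,Z_2)$, so each statement below has a mirror.

Put $\alpha=\|a\|/\|x\|$ and $\beta=\|c\|/\|y\|$. By (5), $\alpha,\beta\le1$. The angle between $a$ and $c$ is $\pi/2-\varphi$, so $\langle a,c\rangle=\alpha\beta\kappa$. Since $0<\theta_r<\angle y$, (2) gives $\langle d^r,y\rangle>0$ for every $r$.

### A.1 Support of the corrections

Fix $r\in\mathcal A$, and write $\theta=\theta_r$ and $g_r(l)=\langle d^r,s^l-y\rangle$. The successive differences of $g_r$ have the sign of $\cos(\theta_l-\theta)$. Here $\theta_l-\theta$ is nondecreasing and lies in $(-\pi/2,\pi)$. So $g_r$ first rises and then falls, and it ends at $g_r(m)=0$. Therefore

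$$l\mapsto\min\{0,g_r(l)\}\quad\text{is nondecreasing}.\tag{9}$$

The point $s^r$ maximizes $\langle\omega_\theta,\cdot\rangle$, so $\|s^r\|\cos(\angle s^r-\theta)\ge\|x\|\cos\theta>0$. By (5), $\|s^r\|\le\|x\|$. Together with $r>p$, this gives

$$\varphi<\angle s^r\le2\theta<2\varphi .\tag{10}$$

Suppose $l\ge q$ and $g_r(l)\ge0$. Then $\|s^l\|\le\|y\|$ and

$$\|s^l\|\cos(\angle s^l-\theta-\pi/2)\ge\|y\|\cos(\varphi-\theta)>0 .$$

It follows that

$$\angle s^l\ \ge\ \pi/2+2\theta-\varphi\ \ge\ \angle s^r+\pi/2-\varphi\ >\ \pi/2 .$$

This excludes $l=q$. Thus $g_r(q)<0$, and (9) gives $g_r(l)<0$ for all $l\le q$. We have proved

$$g_r(l)>0\ \Longrightarrow\ l>\max\{q,r\}\quad\text{and}\quad\langle s^r,s^l\rangle\le\|s^r\|\|y\|\sin\varphi\le\kappa .\tag{11}$$

In particular, $Z_1(k,l)$ vanishes unless $l>q$, and $Z_2(k,l)$ vanishes unless $k<p$. Moreover, both $Z(k,l)$ and $\Delta Z(k,l)$ vanish unless $k<l$.

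### A.2 Supermodularity

On the diagonal, $\Delta H(k,k)=\|d^k\|^2$. By symmetry it remains to consider $k<l$, where $\Delta H=\langle d^k,d^l\rangle+\Delta Z$.

*Case $k\le p$ and $l>q$.* Here $\Delta Z_0=-\langle d^k,d^l\rangle$. Since $k\notin\mathcal A$ and $l\notin\mathcal B$, we have $\Delta Z_1=\Delta Z_2=0$. Hence $\Delta H=0$.

*Case $k>p$.* Here $\Delta Z_0=\Delta Z_2=0$. If $k\notin\mathcal A$, then $\Delta Z_1=0$ and $\varphi\le\theta_k\le\theta_l<\pi/2+\varphi$, so $\langle d^k,d^l\rangle\ge0$. If $k\in\mathcal A$, then $\Delta Z_1=-g_k(l)_++g_k(l-1)_+$, and (9) gives

$$\Delta H(k,l)=\min\{0,g_k(l)\}-\min\{0,g_k(l-1)\}\ge0 .$$

*Case $l\le q$.* This is the mirror of the previous case.

### A.3 The lower bound

The terms $Z_1,Z_2$ are nonnegative by definition. For $Z_0$, let $k<p$ and $l>q$. Each chord of the chain is a sum of consecutive increments, whose directions turn counterclockwise through less than $\pi$. The directions of the four chords

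$$a-x,\qquad a-s^k,\qquad s^l-c,\qquad y-c$$

therefore occur in this order. The outer two satisfy $\langle a-x,y-c\rangle=\kappa(1-\alpha\beta)\ge0$. The inner two are then also at most $\pi/2$ apart, so $Z_0(k,l)\ge0$. This proves $H\ge H_0$.

### A.4 The upper bound

Let $k<l$. We show that $Z(k,l)>0$ implies $H(k,l)\le\kappa$.

First we put $Z_1$ in closed form. Suppose $Z_1(k,l)>0$, and write the direction angle of $y-s^l$ as $\vartheta+\pi/2$, with $\theta_1\le\vartheta\le\theta_m$. For $r\in\mathcal A$, we have $g_r(l)>0$ exactly when $\theta_r<\vartheta-\pi/2$. The positive terms are thus consecutive and start at $r=\max\{k,p\}+1$. If $t=s^r$ for the last such $r$, then

$$Z_1(k,l)=\langle t-s^{\max\{k,p\}},\ s^l-y\rangle ,\tag{12}$$

and (10)–(11) apply to $t$.

*Case $k\ge p$.* Only $Z_1$ can be positive. If it is, (11) and (12) give

$$H(k,l)=\langle t,s^l\rangle-\langle t-s^k,y\rangle\le\langle t,s^l\rangle\le\kappa .$$

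The case $l\le q$ is the mirror.

*Case $k<p$ and $l>q$.* Expanding $Z_0$ gives $H(k,l)=A+B-\alpha\beta\kappa$, where

$$A=\langle a,s^l\rangle+Z_1(k,l),\qquad B=\langle s^k,c\rangle+Z_2(k,l).$$

We claim that $A\le\alpha\kappa=\|a\|\|y\|\sin\varphi$. If $Z_1(k,l)=0$, this follows from $\|s^l\|\le\|y\|$ and $\angle s^l-\angle a\ge\pi/2-\varphi$.

Otherwise write $\angle t=\varphi+\psi$, where $0<\psi<\varphi$ by (10). Using (12), $\langle a,y\rangle=0$ and (11), we get

$$A=\langle t,s^l\rangle-\langle t,y\rangle\le\|t\|\|y\|(\sin\varphi-\sin\psi).$$

Since $\|t\|\le\|x\|$ and $0\in Q$, the point $\|t\|\omega_0$ lies in $Q$. The segment joining it to $t$ crosses the ray of angle $\varphi$, on which $a$ is the farthest point of $Q$. The identity $\sin\psi\,\omega_0+\sin\varphi\,\omega_{\varphi+\psi}=\sin(\varphi+\psi)\,\omega_\varphi$ locates the crossing and gives

$$\|a\|\ge\|t\|\,\frac{\sin(\varphi+\psi)}{\sin\varphi+\sin\psi}.$$

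As $\sin^2\varphi-\sin^2\psi=\sin(\varphi+\psi)\sin(\varphi-\psi)$, we obtain $A\le\|a\|\|y\|\sin(\varphi-\psi)\le\alpha\kappa$. This proves the claim.

The mirror argument gives $B\le\beta\kappa$. Hence

$$H(k,l)\le(\alpha+\beta-\alpha\beta)\kappa=\bigl(1-(1-\alpha)(1-\beta)\bigr)\kappa\le\kappa .\qquad∎$$

## B HARDNESS FOR THE FULL TUBE

We prove Theorem 2(b). Nearly all coordinates will belong to one class. Its residual is forced to be positive at one vertex of $Q_\varepsilon$ and negative at the next, and it can take the opposite sign a short distance along the adjoining outer edges.

### B.1 The fixed subspace

Let $\sigma=4/5$, and fix a large integer $L\ge4$. The basis matrix of $S$ has five classes of rows. Class $j$ consists of $n_j$ copies of $R_j/n_j$:

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $R_j$ | $(1,0)$ | $(0,1)$ | $(1,-\sigma)$ | $(-\sigma,1)$ | $(\sigma,-\sigma)$ |
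| $n_j$ | 32 | 28 | 10 | 3 | $L$ |

Thus $n=L+73$. The point with basis coordinates $(32,28)$ has class values $1,\ 1,\ 24/25,\ 4/5,\ 16/(5L)$. It is strictly positive, so $C$ spans $S$.

Let $\nu_j$ be the projection of a coordinate vector of class $j$. By the adjugate formula for the inverse Gram matrix, $\langle\nu_k,\nu_l\rangle$ has the sign of $\sum_j\det(R_j,R_k)\det(R_j,R_l)/n_j$. For $(k,l)=(2,5)$ and $(1,4)$, these sums are

$$-\frac1{40}-\frac2{125}+\frac{16}{375}=\frac1{600},\qquad-\frac1{35}+\frac{18}{625}+\frac{16}{125L}>\frac1{4375}.$$

The vectors $\nu_5,\nu_3,\nu_1,\nu_2,\nu_4$ lie in this angular order in an open halfplane, as do the corresponding rows. Hence $\nu_1$ and $\nu_2$ make acute angles with all five. Equivalently, both have strictly positive coordinates, so they lie in the relative interior of $C$.

Let $f_1,f_2\in S$ be the basis dual to $\nu_1,\nu_2$. Their basis coordinates are $(32,0)$ and $(0,28)$, so their norms are bounded independently of $L$. Since $\langle\nu_1,\nu_2\rangle>0$, we have $\langle f_1,f_2\rangle<0$. The vectors $f_2$, $f_2-f_1$ and $-f_1$ therefore have pairwise positive inner products.

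### B.2 Three edges and their residuals

For $b\in K_\varepsilon$, let $\varepsilon z_j$ be the mean residual on class $j$, so $|z_j|\le1$. Write the values of $Pb$ on classes 1 and 2 as $1+\varepsilon-\varepsilon\xi$ and $1+\varepsilon-\varepsilon\zeta$. Orthogonality to $S$ reads $\sum_jz_jR_j=0$. Combining it with $b\le1$ gives

$$\begin{aligned}\xi&\ge1+z_1=(1-z_3)-\sigma(1-z_4)+\sigma(1-z_5),\\ \zeta&\ge1+z_2=(1-z_4)-\sigma(1-z_3)+\sigma(1+z_5).\end{aligned}$$

Put $\tau=\xi+\zeta-2\sigma$. Adding the two lines gives $5\tau\ge(1-z_3)+(1-z_4)$. Consequently,

$$\xi,\zeta,\tau\ge0,\qquad1-z_5\le5(\xi+\tau),\qquad1+z_5\le5(\zeta+\tau).\tag{13}$$

Consider the following four points, whose residuals are constant on each class.

| Point | $(\xi,\zeta)$ | $(z_1,z_2,z_3,z_4,z_5)$ |
|---|---|---|
| $p_1$ | $(0,2)$ | $(-1,1,1,-1,-1)$ |
| $p_2$ | $(0,2\sigma)$ | $(-1,2\sigma-1,1,1,1)$ |
| $p_3$ | $(2\sigma,0)$ | $(2\sigma-1,-1,1,1,-1)$ |
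| $p_4$ | $(2,0)$ | $(1,-1,-1,1,1)$ |

Each residual is orthogonal to $S$. Each point equals one on classes 1 and 2, and its other coordinates lie inside $(0,1)$ for small $\varepsilon$. All four points are then feasible.

Thus $\xi=0$, $\tau=0$ and $\zeta=0$ define edges of $Q_\varepsilon$, with normals $\nu_1$, $\nu_1+\nu_2$ and $\nu_2$. Columns may be pinned to any of them.

For small $\varepsilon$, the point $p_2-\ell f_2$ is also feasible, where $\ell>0$ depends only on $L$. The edge $\xi=0$ therefore has length bounded below independently of $\varepsilon$. We use it for the controls, with $d$ a positive multiple of $f_2$.

### B.3 A triangular gadget

Pin columns 1, 2, 3 to the edges $\xi=0$, $\tau=0$, $\zeta=0$. Measure their positions by $r_1=\tau\ge0$, $r_2=\xi\in[0,2\sigma]$ and $r_3=\tau\ge0$. Up to constant vectors, their projections are

$$-\varepsilon r_1f_2,\qquad\varepsilon r_2(f_2-f_1),\qquad-\varepsilon r_3f_1 .$$

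Join the three columns by unit weights, so that $w_0=3$. Attach column 2 to $X$, and columns 1 and 3 to $Y$. With $e_i$ the residual of column $i$, the gadget terms for bits $X,Y$ are

$$\begin{aligned}\equiv\ &\sum_{i<j}\langle e_i,e_j\rangle-\varepsilon^2\bigl[c_1r_1r_2+c_2r_1r_3+c_3(2\sigma-r_2)r_3\bigr]\\ &-\Lambda_1Yr_1-\Lambda_2|r_2-2\sigma X|-\Lambda_3(1-Y)r_3 .\end{aligned}$$

Here $c_1=\langle f_2,f_2-f_1\rangle$, $c_2=-\langle f_1,f_2\rangle$ and $c_3=\langle f_1,f_1-f_2\rangle$ are positive and bounded independently of $L$. The penalty coefficients are also positive:

$$\Lambda_1=\lambda\varepsilon\langle d,f_2\rangle,\qquad\Lambda_2=\tfrac12\lambda\varepsilon\langle d,f_2-f_1\rangle,\qquad\Lambda_3=-\lambda\varepsilon\langle d,f_1\rangle .$$

Choose $\varepsilon$ to be $\lambda$ times a sufficiently small rational constant depending only on $L$. Then $\varepsilon\le\varepsilon_B(S)$, and every $\Lambda_i\ge10L\varepsilon^2$.

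**Unequal bits.** For $(X,Y)=(0,1)$, choose the columns $(p_2,p_2,p_4)$. For $(X,Y)=(1,0)$, choose $(p_1,p_3,p_3)$. In both cases the three $\Lambda$-terms vanish, and the residuals on class 5 are all $+\varepsilon$ or all $-\varepsilon$. Hence

$$F(0,1),\ F(1,0)\ \ge\ (3L-O(1))\varepsilon^2,$$

with an absolute implied constant.

**Equal bits.** For $t_1,t_2,t_3\in[-1,1]$,

$$t_1t_2+t_1t_3+t_2t_3\le-1+2(1-t_1)+2(1+t_2).\tag{14}$$

Both sides are separately affine, so it suffices to check the corners.

For $X=Y=0$, apply (14) to each coordinate of class 5, with $t_1,t_2$ the scaled residuals of columns 2 and 3. By (13), this class contributes at most $L\varepsilon^2(-1+10r_2+10r_3)$. The $\Lambda$-terms subtract at least $10L\varepsilon^2(r_2+r_3)$.

For $X=Y=1$, use columns 1 and 2 instead. Class 5 contributes at most $L\varepsilon^2(-1+10r_1+10(2\sigma-r_2))$, and the $\Lambda$-terms again offset the variable part.

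The other 73 coordinates contribute at most $219\varepsilon^2$, and the bracketed term is nonnegative. Therefore

$$F(0,0),\ F(1,1)\ \le\ (-L+219)\varepsilon^2 .$$

We conclude that $\mu\ge(8L-O(1))\varepsilon^2$. For every pair of bits, some choice among $p_2,p_3$ makes the $\Lambda$-terms vanish, so all four values of $F$ are $O(L\varepsilon^2)$ in magnitude. Decreasing the constant in the choice of $\varepsilon$ thus ensures $\mu\le\lambda\|d\|^2$.

Since $w_0\rho^2=3(L+73)\varepsilon^2$, (8) holds with $c_*\to8/3$ as $L\to\infty$. ∎

## C HARDNESS OF THE PROJECTED MAXIMUM

We prove Theorem 3. The geometry will have three edges whose outer two increments form an obtuse angle. Two pairs of auxiliary columns will supply the fields needed to pin columns to these edges.

### C.1 An obtuse projected domain

Fix a rational $\varepsilon>0$, and let $\delta=\min\{1/10,\ \varepsilon/(3+3\varepsilon)\}$. In $\mathbb R^2$, put $x=(1-\delta^2,-2\delta)$ and $x'=(1,-\delta)$. Let $y,y'$ be their images under exchange of coordinates, and define

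$$r_1=\frac{1+\varepsilon}{1+\delta^2}\,x',\qquad r_2=\frac{1+\varepsilon}{1-\delta}\,(1,1),\qquad r_3=\frac{1+\varepsilon}{1+\delta^2}\,y' .$$

The polygon

$$\Pi=\{w\in\operatorname{cone}(x,y):r_k\cdot w\le1+\varepsilon\text{ for }k=1,2,3\}$$

has vertices $0,x,x',y',y$. Evaluation at these vertices gives $r_k\cdot w\ge-3\delta(1+\varepsilon)\ge-\varepsilon$ on $\Pi$. Its only longest points are $x$ and $y$. The edges with normals $r_1,r_2,r_3$ have directions

$$d_1=(\delta,1),\qquad d_2=(-1,1),\qquad d_3=(-1,-\delta),$$

and so

$$d_1\cdot d_2>0,\qquad d_2\cdot d_3>0,\qquad d_1\cdot d_3<0 .\tag{15}$$

For a large integer $M$, let $S$ be the column space of the matrix $R$ with the following rows:

- $r_1,r_2,r_3$, once each;
- $(1/M,0)$ and $(0,1/M)$, each $M^3$ times;
- $x/M^2$ and $y/M^2$, each $M^4$ times.

Identify $Rw\in S$ with $w$. The inner product has matrix $R^\top R=MI+O(1)$, and exchange of coordinates is a symmetry of the construction. Every row lies in $\operatorname{cone}(x,y)$. Hence $C=\{w:x\cdot w\ge0,\ y\cdot w\ge0\}$, which contains $(2,1)$ in its interior.

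A point $w$ lies in $Q_\varepsilon$ exactly when some $b\in[0,1]^n$ satisfies

$$R^\top b=R^\top Rw,\qquad\|b-Rw\|_\infty\le\varepsilon .$$

These conditions imply $r_k\cdot w\le1+\varepsilon$ and $R^\top Rw\in\operatorname{cone}(x,y)$.

Conversely, fix $w\in\Pi$ in the interior of $\operatorname{cone}(x,y)$. On the first three coordinates, let $b_k$ be the point of $[0,1]$ nearest to $r_k\cdot w$. Set $b=0$ on the second group of rows. The remaining moment is $Mw+O(1)$. For large $M$, it equals $\alpha x+\beta y$ with nonnegative $\alpha,\beta=O(M)$. Assign $\alpha/M^2$ and $\beta/M^2$ to the two classes of the last group. Outside the first three coordinates, all residuals are $O(1/M)$. So $w\in Q_\varepsilon$ for large $M$.

It follows that $Q_\varepsilon\to\Pi$ in Hausdorff distance. Each line $r_k\cdot w=1+\varepsilon$ eventually contains two points of $Q_\varepsilon$, and hence an edge. The normals of these edges in $S$ converge in direction to $r_k$, and the signs (15) persist in the inner product of $S$.

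### C.2 The reduction

For large $M$, each longest point of $Q_\varepsilon$ is close to $x$ or to $y$, and both kinds occur by symmetry. A generic rational $h\in C$ near $(2,1)$ has a unique maximizer $\tilde x$ among them, and $\tilde x$ is close to $x$. Let $\tilde y$ be its mirror image. Fix $M$ so large that the three edge normals lie in the interior of $\operatorname{cone}(\tilde x,\tilde y)$.

Join two columns with weight $T_1$, and give each the field $T_2h$. Take $T_2$ large relative to the rest of the instance, and $T_1$ large relative to $T_2$. In every optimal vertex tuple, the weight $T_1$ forces both columns to the same longest point, and the field selects $\tilde x$. A mirrored pair is forced to $\tilde y$. Since the geometry is fixed, values of polynomial bit length suffice.

Nonnegative weights to these auxiliary columns now supply any rational field in $\operatorname{cone}(\tilde x,\tilde y)$. Columns can therefore be pinned to the three edges, with arbitrary linear terms, as in Section 4.1. Rescale $d_1,d_2,d_3$ to be the actual edge increments, and use the middle edge for the controls.

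Pin two columns to the outer edges, with positions $t_1,t_3\in[0,1]$. Join them with unit weight, and attach them to $X$ and $Y$ respectively. The gadget terms are

$$\equiv\ \langle d_1,d_3\rangle t_1t_3-\tfrac\lambda2\langle d_1,d_2\rangle|t_1-X|-\tfrac\lambda2\langle d_2,d_3\rangle|t_3-Y| .$$

For a large constant $\lambda$, the maximum is attained at $(t_1,t_3)=(X,Y)$. Hence $\mu=-\langle d_1,d_3\rangle$, which is positive and at most $\lambda\|d_2\|^2$.

The proof of Lemma 6 applies to the projected problem, where there is no residual error. It gives $V_\varepsilon=U_*+\mu\,\alpha(G)$ with a computable $U_*$. Computing $V_\varepsilon$ thus determines the independence number. ∎
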